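# When Is the FIFO Buffer Free? Age and Delay under General Interference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that cannot control its FIFO transmission queue pays for it in age of information. With Bernoulli generation and stationary scheduling, the price is a factor of about four in peak age. We ask when a queue-aware scheduler can remove this price, for an arbitrary family of feasible activation sets. The answer is a *fluid test*: draw one Poisson batch of packets, and ask a linear program to serve nearly all of it with divisible service.

First, consider error-free links with independent Bernoulli arrivals. We show that the test determines the smallest common bound on the mean delays of the links, up to a load margin and a factor that depends only on that margin.

Second, consider large networks in which success probabilities are bounded away from zero and very slow links carry a vanishing share of the age. We show that buffered Bernoulli sources asymptotically attain the peak age of active sources if and only if the test is passed on a time scale short compared with that age. In that case, periodic generation simultaneously attains the asymptotically optimal peak and average age of active sources. The test is passed under single-hop interference on every graph, and under matroid and two-matroid constraints.

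## I. Introduction

Age of information (AoI) measures how old the newest delivered update is [2]. In a wireless network, it depends on when updates are generated and on when interference allows them to be sent. An *active* source supplies a fresh update for each transmission. A *buffered* source only chooses when to generate updates, which then wait in a first-in-first-out (FIFO) queue.

Talak, Karaman and Modiano [1] studied both kinds of sources under general interference constraints. For active sources, they proved that a stationary randomized policy minimizes peak age. For buffered sources, they kept that policy and tuned each source as an isolated queue. This *separation principle policy* is nearly optimal among stationary policies. With Bernoulli generation, its peak age is about four times that of active sources. They also bounded its loss against queue-aware policies by a constant factor. This leaves open whether the loss comes from the buffer or from the scheduler.

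We settle when the loss is asymptotically avoidable, under the assumptions below. This requires understanding queueing delay under general interference. The capacity region is not enough, because one must know whether the few packets that happen to be waiting can be combined into good activation sets. We show that it suffices to ask this question of a linear program.

- **Delay (Theorem 1).** Suppose that links are error-free and arrivals are independent and Bernoulli. If divisible service can clear nearly all of a random batch of $d$ slots within $d$ slots, then a causal policy achieves mean delay $O(d)$ on every link, at a slightly lower load. The converse also holds. The constants depend on the load margin, and not on the number of links, their rates, or the sizes of the activation sets.
- **Age (Theorem 2).** Suppose that the optimal peak age $A$ of active sources grows, success probabilities stay bounded below, and very slow links carry a vanishing share of $A$. One linear program then decides whether buffered Bernoulli sources can attain peak age $(1+o(1))A$. If they can, periodic sources attain both peak age $(1+o(1))A$ and average age $(1/2+o(1))A$. Active sources can improve on neither.
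- **Specific networks (Theorem 3).** Both interference models singled out in [1] pass the test, as does the intersection of any two matroids.

For a worst-case batch, integral covering can be worse than fractional covering by a logarithmic factor [12]. Independent rounding of a fractional cover can miss a constant fraction of the packets. Theorem 1 shows that, for random traffic, a longer wait by a constant factor removes almost all of the throughput loss.

The results concern what is achievable. We do not claim that our policies run in polynomial time, and the constant in Theorem 1 grows exponentially as the load margin shrinks.

### A. Literature Survey

Kadota and Modiano [3] compare queueing disciplines in a broadcast network with exogenous arrivals. Bedewy et al. [4] prove a separation principle for sources that share one server and whose sampling is controlled with feedback. Our sources use no feedback.

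The capacity region under general interference is classical [5]. Delay bounds independent of network size are known for maximal scheduling at reduced load [6], and for certain geometric networks [7]. The bounds of [8] depend on the number of constraints describing the capacity region. Heavy-traffic optimality is established in [9]. For an input-queued switch at any fixed load below capacity, batching gives logarithmic delay [10]; see [11] for recent progress near full load. We know of no published constant-factor characterization of delay for arbitrary activation sets.

Our proof borrows several ideas. Spread measures come from the theory of thresholds [13]. Ordering a chain rule by weights is the polymatroid argument used for multiple-access channels [14]. Coupling a point process to a Poisson process through its conditional intensity goes back at least to [15]. Scanning the arrival axis with windows resembles splitting algorithms for random access [16]. The counting argument for matroids is in the spirit of [17]. Classical near-perfect packing theorems such as [18] need bounded set sizes, which we do not assume.

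### B. Organization

Section II gives the model and the fluid test. Section III treats delay and Section IV treats age. Section V applies the test to specific networks, and Section VI concludes.

## II. System Model

Time is slotted, and $E$ is a finite set of links. The family $\mathcal A\subseteq 2^E$ of feasible activation sets contains all singletons and is closed under taking subsets. The set of feasible activation frequencies is
$$\mathcal F=\operatorname{conv}\{\mathbf 1_m:m\in\mathcal A\}.$$
A transmission on link $e$ succeeds with probability $\gamma_e>0$, independently across links and slots. Its outcome is learned only afterwards. Ages are weighted by $w_e>0$, with $\sum_e w_e=1$. Vector inequalities are coordinatewise.

### A. Active Sources

By [1, Theorem 1], the optimal peak age of active sources is
$$A=\min_{f\in\mathcal F}\sum_e\frac{w_e}{\gamma_ef_e}.$$
It is attained by the stationary policy $\pi_C$, which draws independent activation sets whose marginals are the minimizer $f^*$. The average age of active sources, and hence of buffered sources, is at least $A/2$ [1, Corollary 1]. Put
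$$\lambda_e^*=\gamma_ef_e^*,\qquad y_e=\frac{w_e}{\gamma_e(f_e^*)^2},\qquad \nu_e=\frac{w_e}{\lambda_e^*A}.$$
The probability vector $\nu$ gives each link's share of the age. First-order optimality gives
$$\langle y,f\rangle\le\langle y,f^*\rangle=A\qquad(f\in\mathcal F).\tag{1}$$

### B. Buffered Sources

Source $e$ generates packets at rate $\lambda_e>0$. Generation is either Bernoulli, independently across links and slots, or periodic with period $D_e=1/\lambda_e$ and a chosen phase. Queues are FIFO and initially empty. A scheduling policy may randomize and may use the entire past.

Let $Q_e(t)$ be the queue length in slot $t$, after generation and before transmission. Define
$$\bar Q_e=\limsup_{H\to\infty}\frac1H\sum_{t\le H}\mathbb E Q_e(t),\qquad T_e=\bar Q_e/\lambda_e .$$
We call $T_e\ge1$ the mean delay, in accordance with Little's law. As in [1], the peak age of link $e$ is
$$A_e^{\rm p}=1/\lambda_e+T_e=(1+\bar Q_e)/\lambda_e.\tag{2}$$
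With periodic generation, the age equals the time since the last generation plus $D_eQ_e(t)$. Hence the average age is
$$A_e^{\rm ave}=(D_e-1)/2+D_e\bar Q_e.\tag{3}$$
The network ages $A^{\rm p}$ and $A^{\rm ave}$ are the weighted sums of these quantities.

Our policies will designate particular packets for transmission. Sending the head-of-line packet instead leaves every $Q_e(t)$ unchanged, so these policies respect FIFO.

We also use Kingman's bound [19]. If $R_0=0$ and $R_j=(R_{j-1}+U_j)^+$, with i.i.d. $U_j$ of negative mean, then
$$\mathbb ER_j\le \operatorname{Var}(U_1)/(2|\mathbb EU_1|).\tag{4}$$

### C. The Fluid Test

**Definition 1.** Let $f\ge0$ and $d\ge1$. Let $X_e$ be independent Poisson variables with means $df_e$. A *fluid rule for $(f,d)$* is a function $z(X)\in\mathcal F$ with $z(X)\le X/d$. The vector $f$ *passes the $(d,\varepsilon)$ test* if some fluid rule has $\mathbb Ez\ge(1-\varepsilon)f$.

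Every fluid rule has $\mathbb Ez\le f$. We will use three further facts.

- **(F1)** A rule may use extra randomness, and may be restricted to a subset of the links. In both cases, take its conditional expectation given the relevant counts.
- **(F2)** A rule for $(f,d)$ gives a rule for $(f,d')$ with the same mean whenever $d'\ge d$. To see this, thin the larger batch with probability $d/d'$, apply the rule, and average over the thinning.
- **(F3)** The means of fluid rules form a compact, convex, downward-closed set. Thus $f$ passes if and only if, for every $v\ge0$,
$$\mathbb E\max\{\langle v,z\rangle:z\in\mathcal F,\ z\le X/d\}\ge(1-\varepsilon)\langle v,f\rangle.$$

## III. Minimizing Delay with Buffered Sources

**Theorem 1.** *Let all links be error-free, let generation be Bernoulli, and let $0<\varepsilon\le1/4$. There is a constant $C(\varepsilon)=\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ such that, for every $\mathcal A$ and every $\lambda\in(0,1]^E$:*

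1. *If some policy has $T_e\le D$ for all $e$ at rates $\lambda$, then $\lambda$ passes the $(\lceil8D/\varepsilon^3\rceil,\varepsilon)$ test.*
2. *If $\lambda$ passes the $(d,\varepsilon)$ test, then some policy has $T_e\le C(\varepsilon)d$ for all $e$ at rates $(1-2\varepsilon)\lambda$.*

### A. Necessity of the Test

The next lemma allows channel errors, since Section IV needs that case.

**Lemma 1.** *Consider Bernoulli rates $\lambda$ and a policy with finite mean delays. Put $f_e=\lambda_e/\gamma_e$. For every integer $d\ge1$, there is a fluid rule for $(f,d)$ with*
$$\mathbb Ez_e\ge f_e\,(1-T_e/d-d^{-1/3})\qquad(e\in E).$$
*In particular, $f\in\mathcal F$.*

*Proof.* Average the policy's decisions over a window of $d$ slots, given the arrivals in that window. The details are in Appendix A. ∎

Part 1 of Theorem 1 follows, because $D\ge1$.

### B. Rounding a Fluid Rule

The rounding has three steps. We first round so few slots that packets are rarely chosen twice. This serves only a small part of the batch, but yields a random schedule that cannot be very predictable. We then find an order in which that schedule can be generated with bounded conditional probabilities. Finally, we use the arrivals themselves as the randomness that generates it.

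In this subsection, $z$ is a fluid rule for $(f,d)$, where $f>0$ and $g:=\mathbb Ez\ge f/2$. Fix $0<\delta\le1/4$, and set
$$n=\lceil d\rceil,\qquad \kappa=1+\log(4/\delta),\qquad L=\exp(1+\kappa/\delta).$$
Give each link $k$ *cells*, where $k\ge 2Ln/\delta$ is an integer. A set of cells is *schedulable* if there are $n$ feasible activation sets in which every link appears at least as often as it has cells in the set.

**Lemma 2.** *There is a random schedulable set $W$ whose marginals $p_i=\Pr[i\in W]$ satisfy*
$$(1-2\delta)\,ng_e/k\le p_i\le ng_e/k$$
*for each cell $i$ of link $e$. Moreover, for every set $S$ of cells,*
$$\Pr[S\subseteq W]\le\prod_{i\in S}(4p_i/\delta).\tag{5}$$

*Proof.* By (F2), regard $z$ as a rule for $(f,n/\delta)$. Write $X_e$ as a sum of independent Poisson counts $X_i$, one for each cell of $e$, with means $x_i=nf_e/(\delta k)\le1$.

Given these counts, draw $n$ independent feasible sets with marginals $z(X)$. Whenever $e$ belongs to a drawn set, pick one of its cells, choosing $i$ with probability $X_i/X_e$. Let $W$ consist of the cells picked at least once. It is schedulable.

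In each draw, cell $i$ is picked with conditional probability $q_i=z_eX_i/X_e\le\delta X_i/n$, where $q_i=0$ if $X_e=0$. By symmetry,
$$u_i:=\mathbb E[nq_i]=ng_e/k\ge\delta x_i/2.$$
We have $nq-(nq)^2/2\le1-(1-q)^n\le nq$, and
$$\tfrac12\mathbb E(nq_i)^2\le\tfrac12\delta^2x_i(1+x_i)\le2\delta u_i.$$
Thus $(1-2\delta)u_i\le p_i\le u_i$, and so $x_i\le4p_i/\delta$.

Finally, $S\subseteq W$ requires $X_i\ge1$ for all $i\in S$. This has probability at most $\prod_{i\in S}x_i$. ∎

Given an order $\sigma$ of the cells, let $h_i$ be the conditional probability that $i\in W$, given which earlier cells belong to $W$.

**Lemma 3.** *There is a random order $\sigma$, independent of $W$, such that every cell $i$ satisfies*
$$\mathbb E\big[h_i\mathbf 1\{h_i>Lp_i\}\big]\le\delta p_i .$$

*Proof.* For a set $U$ of cells, let $\Phi(U)$ be the relative entropy of $W\cap U$ with respect to independent Bernoulli$(p_i)$ variables. Apply (5) to $\Pr[W\cap U=S]\le\Pr[S\subseteq W]$. This gives
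$$\Phi(U)\le\sum_{i\in U}\Big(p_i\log\frac4\delta+(1-p_i)\log\frac1{1-p_i}\Big)\le\kappa\sum_{i\in U}p_i.$$

For a fixed order, put $\phi_i(\sigma)=\mathbb E\,{\rm kl}(h_i,p_i)$, where ${\rm kl}$ is binary relative entropy. The chain rule gives $\sum_{i\in U}\phi_i(\sigma)=\Phi(U)$ for every initial segment $U$.

Given weights $v_i\ge0$, order the cells by decreasing weight. Each set $\{i:v_i>s\}$ is then an initial segment, so
$$\sum_iv_i(\phi_i(\sigma)-\kappa p_i)=\int_0^\infty\sum_{i:v_i>s}(\phi_i(\sigma)-\kappa p_i)\,ds\le0.$$
By the minimax theorem, some distribution on orders has $\mathbb E\phi_i(\sigma)\le\kappa p_i$ for all $i$ simultaneously.

Now ${\rm kl}(h,p)\ge h\log(h/p)-h+p\ge0$. When $h>Lp$, the middle expression is at least $h(\log L-1)=h\kappa/\delta$. The claim follows. ∎

A *tape* is a unit-rate Poisson process on the half-line, read from left to right. Give each link an independent tape.

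**Lemma 4.** *There is a randomized procedure that reads a length $\ell_e$ of each tape and outputs $n$ feasible activation sets. Each link appears in these sets at least as often as points were read on its tape. Moreover,*
$$\ell_e\le2Lng_e,\qquad(1-3\delta)\,ng_e\le\mathbb E\ell_e\le ng_e.\tag{6}$$
*Given what has been read, the unread parts are independent tapes. Successive runs are therefore i.i.d.*

*Proof.* Draw $\sigma$ as in Lemma 3, and generate $W$ one cell at a time. At a cell $i$ of link $e$, compute $h_i$ from the earlier decisions.

- If $h_i\le Lp_i$, read tape $e$ until a point is found or a length $-\log(1-h_i)$ has been read. Put $i$ in $W$ exactly when a point is found.
- If $h_i>Lp_i$, read nothing. Put $i$ in $W$ using a private coin of bias $h_i$.

In both cases, $i$ is included with conditional probability $h_i$. So $W$ has the law of Lemma 2 and is schedulable. Each point read accounts for a distinct cell of $W$.

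In the first case, $h_i\le Lp_i\le1/2$ by the choice of $k$. The length read is then at most $2Lp_i$, and its conditional mean is $h_i$. Summing over the cells of $e$ and using Lemmas 2 and 3 gives (6). The last assertions follow from the strong Markov property of the Poisson process. ∎

### C. The Scheduling Policy

*Proof of Theorem 1, part 2.* Use Lemma 4 with $f=\lambda$, $(1-\varepsilon)\lambda\le g\le\lambda$, and $\delta=\varepsilon/5$. The actual rates are $\lambda'=(1-2\varepsilon)\lambda\le(1-5\delta)g$.

Create $J=\lceil1/\delta\rceil$ lanes, and assign each packet to a uniformly random lane. Frames of $n$ slots are given to the lanes in turn. We analyze one lane; independence between lanes is not needed.

For each slot, append a segment of length $-\log(1-\lambda'_e/J)$ to this lane's tape for link $e$. Sample it as a Poisson process, conditioned to be nonempty if the lane received a packet of $e$ in that slot, and empty otherwise. Its first point represents the packet, and any others are dummies. These tapes are independent unit-rate Poisson processes.

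Between two frames of the lane, tape $e$ grows by
$$a_e=-Jn\log(1-\lambda'_e/J)\le\frac{n\lambda'_e}{1-\delta}\le(1-\delta)\,\mathbb E\ell_e.$$

At the start of each of its frames, the lane runs the procedure of Lemma 4. It serves the packets read during that frame. If it reaches the end of a tape, it continues on an independent dummy tape for the rest of the run. The lane never consults unread tape, so the lengths $\ell_e(j)$ in successive runs are i.i.d.

The unread length after run $j$ satisfies
$$R_j\le(R_{j-1}+a_e-\ell_e(j))^+.$$
By (6), $\operatorname{Var}(\ell_e)\le2Lng_e\,\mathbb E\ell_e$. Hence (4) gives $\mathbb ER_j\le Lng_e/\delta$. This also bounds the expected number of unread points.

A waiting packet was left unread by the last run, was read in that run, or arrived after it. The lane's expected backlog is therefore at most $ng_e(L/\delta+2)$. Sum over the lanes, and use $n\le2d$ and $g_e\le2\lambda'_e$. This gives
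$$T_e\le4J(L/\delta+2)\,d.\qquad∎$$

## IV. Minimizing Age with Buffered Sources

We now allow channel errors and optimize the generation rates. Only one weight vector is needed in the test, namely the vector $y$ in (1). For independent $X_e\sim{\rm Poisson}(df_e^*)$, define
$$\eta(d)=\frac1A\,\mathbb E\max\{\langle y,z\rangle:z\in\mathcal F,\ z\le X/d\}.$$
This number lies in $[0,1]$ and is nondecreasing in $d$. It can be estimated by sampling $X$ and solving a linear program over $\mathcal F$.

Consider a sequence of networks, with arbitrary activation sets and weights. Limits below are taken along this sequence. We assume:

- **(A1)** $A\to\infty$.
- **(A2)** $\gamma_e\ge\gamma_0$ for all links, for a fixed $\gamma_0>0$.
- **(A3)** $\lim_{M\to\infty}\limsup\ \nu\{e:1/\lambda_e^*>MA\}=0$.

For example, (A3) holds if no link's age under $\pi_C$ exceeds a fixed multiple of the weighted mean $A$.

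**Theorem 2.** *Under (A1)–(A3), the following are equivalent.*

*(i) Some Bernoulli generation rates and scheduling policies achieve $A^{\rm p}=(1+o(1))A$.*

*(ii) $\eta(\tau A)\to1$ for every fixed $\tau>0$.*

*If these hold, then some periodic generation and scheduling policies simultaneously achieve*
$$A^{\rm p}=(1+o(1))A,\qquad A^{\rm ave}=(\tfrac12+o(1))A.$$
*Both values are asymptotically optimal even for active sources.*

*Proof.* Suppose that (i) holds. Put $f_e=\lambda_e/\gamma_e$ and $r_e=f_e/f_e^*$. Lemma 1 gives $f\in\mathcal F$, so (1) gives $\sum_e\nu_er_e\le1$. By (2),
$$\sum_e\nu_e(1/r_e+\lambda_e^*T_e)=A^{\rm p}/A=1+o(1).$$
Adding these relations yields
$$\sum_e\nu_e\big(r_e+1/r_e-2+\lambda_e^*T_e\big)=o(1).$$
Since $r+1/r\ge2$, we have $r_e\to1$ and $\lambda_e^*T_e\to0$ in $\nu$-probability. By (A3), also $T_e/A\to0$ in $\nu$-probability.

Apply Lemma 1 with $d=\lfloor\tau A\rfloor$. Couple its Poisson counts monotonically, link by link, with counts $X^*$ of means $df^*$. Replace $z$ by the coordinatewise minimum of $z$ and $X^*/d$. By (F1), this gives a rule $z^*$ for $(f^*,d)$ with
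$$\mathbb Ez_e^*/f_e^*\ge r_e(1-T_e/d-d^{-1/3})-(r_e-1)^+.$$
The right side tends to $1$ in $\nu$-probability, and the left side is nonnegative. Since $\eta(d)\ge\sum_e\nu_e\mathbb Ez_e^*/f_e^*$, statement (ii) follows.

For the remaining claims, we serve short batches using Lemma 4. A small fraction of slots is reserved for $\pi_C$, which handles the packets that are missed. Appendix B gives the full argument. ∎

Under (ii), the generation rates stay close to $\lambda_e^*$ on all but a vanishing $\nu$-share of the links. The separation principle policy of [1] uses $\lambda_e^*/2$ and has peak age $4A-1$. Its factor of four from the optimum is thus attained in every such sequence, and is due entirely to the policy rather than the buffer.

Assumption (A2) cannot simply be dropped. A single link with $\gamma\to0$ satisfies (ii), but its optimal Bernoulli peak age is $(4+o(1))A$.

## V. Specific Interference Constraints

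**Theorem 3.** *For every $\varepsilon>0$, there is a $d$ depending only on $\varepsilon$ such that every $f\in\mathcal F$ passes the $(d,\varepsilon)$ test whenever $\mathcal A$ is:*

1. *the family of matchings of a multigraph, which is single-hop interference;*
2. *the family of independent sets of a matroid, which includes $K$-link activation; or*
3. *the family of common independent sets of two matroids.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *In the networks of Theorem 3, the following hold.*

1. *With error-free links and Bernoulli rates $\lambda\in(1-\varepsilon)\mathcal F$, some policy bounds every link's mean delay by a constant depending only on $\varepsilon$.*
2. *Under (A1)–(A3), all conclusions of Theorem 2 hold.*

*Proof.* Combine Theorem 3 with Theorems 1 and 2. ∎

The test can fail in simple networks. Take $k$ pairs of error-free links with equal weights, and allow two links to transmit together only if they form a pair. Then $f_e^*=1/k$ and $A=k$, and (A1)–(A3) hold as $k\to\infty$.

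For $z\in\mathcal F$, the larger coordinates of the pairs sum to at most $1$. At $d=\tau k$, each pair $\{a,b\}$ has
$$\mathbb E\min(X_a,X_b)\le\mathbb E[X_aX_b]=\tau^2.$$
Hence $\eta(\tau A)\le(1+\tau)/2$. By Theorem 2, applied to subsequences, every policy for buffered Bernoulli sources loses a constant factor in peak age. The reason is that a waiting packet rarely finds its partner waiting too.

## VI. Conclusion

For error-free links and Bernoulli arrivals, the fluid test determines the best common delay bound, up to a load margin and a constant factor. Under (A1)–(A3), it also determines exactly when the FIFO buffer is asymptotically free for Bernoulli sources. When it is, periodic generation matches both optimal ages of active sources.

We leave open polynomial dependence on the load margin, an efficient implementation, and a version with a different delay target for each link.

## References

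[1] R. Talak, S. Karaman and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," arXiv:1803.06467.

[2] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020.

[4] A. Bedewy, Y. Sun, S. Kompella and N. Shroff, "Optimal sampling and scheduling for timely status updates in multi-source networks," arXiv:2001.09863.

[5] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Control*, 1992.

[6] M. Neely, "Delay analysis for maximal scheduling in wireless networks with bursty traffic," *IEEE INFOCOM*, 2008.

[7] M. Lotfinezhad and P. Marbach, "Throughput-optimal random access with order-optimal delay," arXiv:1009.5944.

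[8] D. Shah, N. Walton and Y. Zhong, "Optimal queue-size scaling in switched networks," *Ann. Appl. Probab.*, 2014.

[9] R. Xie, Z. Scully, R. Righter and I. Grosof, "Optimal scheduling in generalized switch in heavy traffic," arXiv:2609.17735.

[10] M. Neely, E. Modiano and Y.-S. Cheng, "Logarithmic delay for $N\times N$ packet switches under the crossbar constraint," *IEEE/ACM Trans. Netw.*, 2007.

[11] T. Ameen and W. Wang, "Approaching optimal scaling of queue size for an input-queued switch," arXiv:2610.37521.

[12] V. Vazirani, *Approximation Algorithms*, Springer, 2001.

[13] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, 2021.

[14] D. Tse and S. Hanly, "Multiaccess fading channels, Part I," *IEEE Trans. Inf. Theory*, 1998.

[15] T. C. Brown, "Some Poisson approximations using compensators," *Ann. Probab.*, 1983.

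[16] D. Bertsekas and R. Gallager, *Data Networks*, 2nd ed., Prentice Hall, 1992.

[17] D. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, 1998.

[18] N. Pippenger and J. Spencer, "Asymptotic behavior of the chromatic index for hypergraphs," *J. Combin. Theory Ser. A*, 1989.

[19] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

[20] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

## Appendix

### A. Proof of Lemma 1

Consider slots $t+1,\dots,t+d$. Let $N_e\sim{\rm Bin}(d,\lambda_e)$ count the packets generated in this window. Let $B_e$ and $S_e$ count the transmissions and deliveries of these packets within the window. Then
$$B/d\in\mathcal F,\qquad N_e-Q_e(t+d)\le S_e\le N_e.$$

The channel outcome in a slot is independent of the generation processes and of the decisions made up to that slot. Hence $\mathbb E[S_e\mid N]=\gamma_e\mathbb E[B_e\mid N]$.

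Average the function $\mathbb E[B\mid N]/d$ over $0\le t<H$. Since $N$ takes finitely many values and its law does not depend on $t$, we may pass to a subsequential limit as $H\to\infty$. We obtain $\zeta(N)\in\mathcal F$ with
$$\zeta_e\le N_e/(\gamma_ed),\qquad\mathbb E\zeta_e\ge f_e(1-T_e/d).$$

Next, couple $N_e$ with $Y_e\sim{\rm Poisson}(d\lambda_e)$, independently across links. Slot-by-slot monotone coupling gives $\mathbb E(N_e-Y_e)^+\le d\lambda_e^2/2$. Independent coupling gives $\mathbb E(N_e-Y_e)^+\le\sqrt{d\lambda_e/2}$. Use the first if $\lambda_e\le d^{-1/3}$, and the second otherwise. In both cases,
$$\mathbb E(N_e-Y_e)^+\le d\lambda_e\,d^{-1/3}.$$
Thus $\zeta'_e=\min\{\zeta_e,Y_e/(\gamma_ed)\}$ has the required mean.

Finally, realize $Y_e$ as a $\gamma_e$-thinning of $X_e\sim{\rm Poisson}(df_e)$. Then $z=\mathbb E[\zeta'\mid X]$ lies in $\mathcal F$ and is at most $X/d$. Letting $d\to\infty$ shows that $f\in\mathcal F$. ∎

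### B. Completion of the Proof of Theorem 2

We first derive a batch version of Lemma 4.

**Lemma 5.** *In the setting of Lemma 4, let $b=Jn$ for an integer $J\ge1$. Suppose that links make requests independently, link $e$ with probability $\rho_e\le1-\exp(-(1-4\delta)bg_e)$. There is a randomized rule for scheduling $b$ slots under which link $e$ has an unserved request with probability at most $Lbg_e/(2\delta J)$.*

*Proof.* Encode the request in an initial tape segment of length $s_e=-\log(1-\rho_e)$, as in Section III-C. Follow it by dummy tape, and run the procedure $J$ times.

Let $Y$ be the total length read minus $s_e$. By (6),
$$\mathbb EY\ge\delta bg_e,\qquad\operatorname{Var}Y\le2JL(ng_e)^2.$$
The expected number of unread points in the initial segment is $\mathbb E(-Y)^+$. The pointwise inequality $(-Y)^+\le(Y-\mathbb EY)^2/(4\mathbb EY)$ gives the result. ∎

Assume (ii), and fix $0<\delta\le1/20$. For all sufficiently late networks in the sequence, we will obtain $A^{\rm p}\le(1+O(\delta))A$ with either kind of generation. With periodic generation, we will also obtain $A^{\rm ave}\le(1/2+O(\delta))A$. The implied constants are absolute. Since $\delta$ is arbitrary, this proves the theorem.

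**Step 1: Parameters.** By (A3), choose $M\ge\delta^{-2}$ with $\limsup\nu\{1/\lambda_e^*>MA\}\le\delta^2$. Take $L$ from Section III-B, and put $\Lambda=\lceil5M^2/\delta\rceil!$. Let $\beta>0$ be sufficiently small in terms of $\delta$ and $\Lambda$; in particular, $\Lambda\sqrt\beta\le\delta^2$.

Choose integers $I$ and $J$ such that
$$(1-\gamma_0)^I+L/(\delta\gamma_0J)\le\beta/2.$$
For a fixed $\tau>0$, put
$$n=\lceil\tau A\rceil,\qquad b=Jn,\qquad b'=\lceil\delta b\rceil,\qquad c=b+b'.$$
Choose $\tau$ so small that eventually
$$(3I+1)cM/A\le\beta/2,\qquad cM/A\le\delta\gamma_0/2.\tag{7}$$
By (A1), eventually $c\le(1+2\delta)b$.

Time is divided into *cycles* of $c$ slots. The first $b$ slots of each cycle serve a batch. The other $b'$ are *reserve slots*, in which $\pi_C$ is used.

Let $z$ attain $\eta(\tau A)$, and put $g=\mathbb Ez$. Call link $e$ *regular* if
$$A/M\le1/\lambda_e^*\le MA\quad\text{and}\quad g_e\ge(1-\delta)f_e^*.$$
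Links with $1/\lambda_e^*<A/M$ have $\nu$-share at most $1/M$, by the definition of $\nu$. Since $g\le f^*$ and $\sum_e\nu_eg_e/f_e^*\to1$, the links failing the last condition have share $o(1)$. So irregular links have total share $O(\delta^2)$. By (F1), restrict $z$ to the regular links.

**Step 2: Generation on regular links.** By (7), there is a multiple $u$ of $c$ in $[\delta A/(2M),\delta A/M]$. Let $D_e$ be the least multiple of $u$ that is at least $1/((1-8\delta)\lambda_e^*)$, and put $\lambda_e=1/D_e$. Then
$$\lambda_e^*/2\le\lambda_e\le(1-8\delta)\lambda_e^*,\qquad D_e=(1+O(\delta))/\lambda_e^*.$$
Also $D_e/u\le5M^2/\delta$, so every $D_e$ divides $B=\Lambda u$. Group the cycles into *blocks* of $B$ slots. For periodic generation, initially choose the phases independently and uniformly.

**Step 3: Batch service.** A packet generated in the last $I$ cycles of a block is declared *late* and makes no requests.

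Every other packet makes one request per cycle, starting in the next cycle, until it succeeds or has made $I$ requests. A link makes a request if any of its packets does. The packet becomes late if:

- another packet of its link makes a request in the same cycle;
- its link's request is unserved; or
- all $I$ of its attempts fail.

A packet that becomes late continues its sequence of requests as a dummy, with simulated channel outcomes. Thus the outcomes of all requests can be regarded as independent Bernoulli$(\gamma_e)$ variables drawn in advance.

In any given cycle, requests are therefore independent across links. Link $e$ makes one with probability at most
$$c\lambda_e/\gamma_e\le(1-6\delta)bf_e^*\le1-\exp(-(1-4\delta)bg_e).$$
The last inequality uses $g_e\ge(1-\delta)f_e^*$ and $bf_e^*\le\delta$, the latter from (7). Serve each batch by Lemma 5, with fresh randomness. In the periodic case, the request probabilities used by this rule are averaged over the phases.

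Let $Z_e$ count the packets of one block that become late. We bound its mean as a fraction of $\lambda_eB$.

- Block ends and simultaneous requests contribute at most $(3I+1)c\lambda_e$.
- Unserved requests contribute at most $L/(\delta\gamma_0J)$.
- Repeated failures contribute at most $(1-\gamma_0)^I$.

Hence $\mathbb EZ_e\le\beta\lambda_eB\le\beta\Lambda$.

With Bernoulli generation, the blocks are i.i.d. and $\mathbb EZ_e\le\sqrt\beta$. With periodic generation, they are i.i.d. given the phases. Fix phases for which
$$\sum_{e\ \rm regular}\nu_e\,\mathbb E[Z_e\mid\text{phases}]\le\beta\Lambda.$$
The links whose conditional mean exceeds $\sqrt\beta$ then have share at most $\Lambda\sqrt\beta\le\delta^2$. Reclassify them as irregular, but keep simulating their requests as dummies.

In both cases, every remaining regular link has i.i.d. late counts with $\mathbb EZ_e\le\sqrt\beta$. The number of packets in a block has third moment at most $(\Lambda+3)^3$. Cauchy–Schwarz therefore gives
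$$\mathbb EZ_e^2\le\beta^{1/4}(\Lambda+3)^{3/2}.$$

**Step 4: Late packets.** Late packets use the reserve slots of subsequent blocks. Let $S_j$ indicate that block $j$ offers link $e$ at least one successful reserve transmission. These indicators are i.i.d. and independent of the late counts. Since $b'/c\ge\delta/2$ and $\lambda_e^*B\ge1$, their mean satisfies
$$s\ge1-\exp(-\lambda_e^*Bb'/c)\ge\delta/4.$$
The late backlog at block ends is dominated by
$$R_j=R_{j-1}-S_j\mathbf 1\{R_{j-1}>0\}+Z_e(j),\qquad R_0=0.$$
Squaring and taking expectations gives
$$\mathbb ER_j^2-\mathbb ER_{j-1}^2\le-2(s-\mathbb EZ_e)\mathbb ER_{j-1}+s\Pr[R_{j-1}>0]+\mathbb EZ_e^2.$$
Departures cannot exceed arrivals, so the time average of $s\Pr[R_{j-1}>0]$ is at most $\mathbb EZ_e\le\mathbb EZ_e^2$. Consequently, the time average of $\mathbb ER_j$ is at most $\mathbb EZ_e^2/(s-\mathbb EZ_e)$.

A packet that never becomes late leaves within $I+1$ cycles. Thus
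$$\bar Q_e\le(I+1)c\lambda_e+\mathbb EZ_e+\frac{\mathbb EZ_e^2}{s-\mathbb EZ_e}\le\delta,$$
provided $\beta$ was chosen small enough. By (2) and (3), each regular link has peak age at most $(1+O(\delta))/\lambda_e^*$. With periodic generation, its average age is at most $(1/2+O(\delta))/\lambda_e^*$.

**Step 5: Irregular links.** These use only reserve slots, and generate at rate $1/P_e$, where
$$P_e=c\left\lceil\frac2{b'\lambda_e^*}\right\rceil\le\frac4{\delta\lambda_e^*}+c.$$
In each interval of $P_e$ slots, the number of new packets has mean $1$ and variance at most $1$. The number of successful service opportunities is an independent binomial variable with mean at least $2$.

Make packets eligible from the interval after their generation. By (4), the expected eligible backlog left after an interval is at most $3/2$. Hence $\bar Q_e\le7/2$. The peak age, and the average age under periodic generation, are at most $5P_e$.

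The total weighted contribution of irregular links is therefore at most
$$20\,\nu\{\text{irregular links}\}\,A/\delta+5c=O(\delta)A.$$
Adding the regular links gives the required upper bounds. The matching lower bounds follow from Section II-A. ∎

### C. Proof of Theorem 3

Let $0<\varepsilon\le1/4$. It suffices to pass the test with loss $O(\varepsilon)$. For a vector $x$, write $x(S)=\sum_{e\in S}x_e$.

*Matchings.* By Edmonds' theorem [20], $\mathcal F$ consists of the nonnegative vectors with total at most $1$ at each vertex and at most $(|S|-1)/2$ inside each odd vertex set $S$.

Take $d\ge12\varepsilon^{-5}$. Call a vertex overloaded if $X/d$ sums to more than $1+\varepsilon$ there. Call a pair of vertices overloaded if the sum of $X/d$ over the links joining them exceeds the corresponding sum of $f$ by more than $\varepsilon^2$. Obtain $z'$ from $X/d$ by zeroing every link with an overloaded endpoint or pair.

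For an odd set with $|S|\ge1/\varepsilon$, the total of $z'$ inside $S$ is at most
$$(1+\varepsilon)\frac{|S|}2\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{|S|-1}2.$$
For a smaller odd set, it is at most
$$\frac{|S|-1}2+\varepsilon^2\binom{|S|}2\le(1+\varepsilon)\frac{|S|-1}2.$$
Hence $z=\frac{1-\varepsilon}{1+\varepsilon}z'$ is a fluid rule.

The Poisson identity $\mathbb E[X_eF(X)]=df_e\,\mathbb EF(X+\mathbf 1_e)$ reduces the expected loss on $e$ to three overload probabilities. Each involves a variable of variance at most $d$ exceeding its mean by at least $\varepsilon^2d-1$. By Chebyshev's inequality, each is at most $4/(\varepsilon^4d)\le\varepsilon/3$. Therefore $\mathbb Ez\ge(1-3\varepsilon)f$.

*One matroid.* Let $r$ be the rank function. Thin $X$ to independent Poisson counts $Y$ with means $x=(1-\varepsilon)df$. The set $\{z\in\mathcal F:z\le Y/d\}$ is a polymatroid, with rank function [20]
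$$\rho(U)=\min_{S\subseteq U}\{r(S)+Y(U\setminus S)/d\}.$$
Fix $U$, and put
$$\Delta=Y(U)-d\rho(U)=\max_{S\subseteq U}\{Y(S)-dr(S)\}.$$
A maximizer can be taken to be the span $\langle I\rangle$, within $U$, of an independent set $I$ on which $Y_e\ge1$. Thus
$$\exp(\varepsilon\Delta)\le\sum_{I\subseteq U\text{ independent}}\Big(\prod_{e\in I}Y_e\Big)\exp\big(\varepsilon Y(\langle I\rangle)-\varepsilon d|I|\big).$$
Now $x(\langle I\rangle)\le(1-\varepsilon)d|I|$, and $(1-\varepsilon)(\exp(\varepsilon)-1)\le\varepsilon-\varepsilon^2/2$. With $\theta=\exp(1-d\varepsilon^2/2)$, the Poisson moment generating function gives
$$\mathbb E\exp(\varepsilon\Delta)\le\sum_I\prod_{e\in I}\theta x_e\le\exp(\theta x(U)).$$
Choose $d$ so that $\theta\le\varepsilon^2$. Jensen's inequality gives $\mathbb E\Delta\le\varepsilon x(U)$, and hence $\mathbb E\rho(U)\ge(1-\varepsilon)^2f(U)$.

By the greedy algorithm, the maximum of $\langle v,z\rangle$ over the polymatroid is $\int_0^\infty\rho(\{e:v_e>s\})\,ds$ for every $v\ge0$. By (F3), $f$ passes the $(d,2\varepsilon)$ test.

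*Two matroids.* By the matroid intersection theorem [20], $\mathcal F$ is the intersection of the two matroid polytopes. Let $z^1$ and $z^2$ be the rules just obtained, and let $z$ be their coordinatewise minimum. Then $z\in\mathcal F$, and
$$X/d-z\le(X/d-z^1)+(X/d-z^2).$$
Taking expectations gives $\mathbb Ez\ge(1-4\varepsilon)f$. ∎
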